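# The Trimmed Lasso: Approximation and Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection and the trimmed Lasso can be solved exactly by examining all $\binom pk$ sets of $k$ features. We ask whether this cost can be avoided by giving up exact control of the sparsity or by accepting an approximate optimum. Under standard complexity hypotheses, we show that it cannot:

1. Suppose that $k$ features fit the response perfectly. Finding $p^{1/k^5}$ features that explain more than one percent of it takes time $p^{\Omega(k)}$ under randomized Gap-ETH, and time $p^{k/\operatorname{polylog}k}$ under randomized ETH. The task is also W[1]-hard under randomized reductions. In particular, allowing $g(k)$ features does not help, however fast $g$ grows. The same bounds hold for the minimum distance and nearest codeword problems over every field.

2. For the trimmed Lasso with trimming weight $\lambda$ and $\ell_1$ weight $\eta$, the ordinary Lasso is optimal to within a factor $1+\lambda/\eta$. Any better factor is subject to the two running time bounds above, even if $p^{1/k^5}$ coefficients may be trimmed in place of $k$.

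3. The same two bounds apply to distinguishing a design with $k$ linearly dependent columns from one with compatibility constant at least $0.99$ at sparsity $p^{1/k^5}$.

## 1 Introduction

Algorithms for sparse regression tend to be either fast and reliant on assumptions about the design, or exact and expensive in the worst case. This paper asks whether anything lies between these two kinds.

#### Context

Given $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, best subset selection is the problem
$$\min_{\|\beta\|_0\le k}\ \tfrac12\|y-X\beta\|_2^2. \tag{1}$$
Exhaustive search solves it in time $p^{k+O(1)}$. Mixed integer optimization is often much faster in practice [7], but has no substantially better guarantee. When $k$ is small and $p$ is very large, one might gladly accept $k^2$ or even $2^k$ features in exchange for an algorithm that avoids the search.

### The trimmed Lasso

Write $|\beta_{(1)}|\ge\dots\ge|\beta_{(p)}|$ for the sorted magnitudes of $\beta$, and let $T_k(\beta)=\sum_{i>k}|\beta_{(i)}|$. Bertsimas, Copenhaver and Mazumder [6] study the objective
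$$\Phi_k(\beta)=\tfrac12\|y-X\beta\|_2^2+\lambda T_k(\beta)+\eta\|\beta\|_1; \tag{2}$$
see also [2, 17]. As $\lambda$ increases, (2) passes from the Lasso to an $\ell_1$-regularized form of (1). It can be minimized exactly by solving one weighted Lasso for each choice of the $k$ trimmed coordinates.

The authors of [6] describe heuristics that cost about as much as the Lasso, along with mixed integer methods that certify optimality. Their formulation suggests two ways to make the problem easier. One can keep $\lambda/\eta$ moderate, so that the objective stays within a constant factor of a convex one. One can also trim $K\gg k$ coefficients while competing only with the optimum at level $k$. We show that neither helps in the worst case, even when both are used.

### Computational lower bounds

#### Polynomial time

Problem (1) is NP-hard [27]. Under quasi-polynomial hardness assumptions, it remains hard when the sparsity is relaxed by a factor $2^{\log^{1-\epsilon}p}$ [1, 3, 16]. There are related results for separable concave penalties [12], sparse vectors in subspaces [9], and the role of the condition number [24]. Verifying recovery conditions is also hard, both exactly [28] and, under average-case assumptions, approximately [29]. These results do not determine how the exponent of $p$ must depend on $k$.

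#### Fixed sparsity

Gupte and Vaikuntanathan [18] prove fine-grained lower bounds for (1) when exactly $k$ features are required. Relaxed sparsity has mostly been studied over finite fields, as the nearest codeword and minimum distance problems. There, constant-factor approximation is W[1]-hard [8]. It requires time $p^{\Omega(k)}$ under Gap-ETH [25] and time $p^{k/\operatorname{polylog}k}$ under ETH [4]; see also [19, 23].

The factors in this literature are constants or particular functions of $k$. To our knowledge, it has been open whether some function $g$ admits an algorithm that finds a $g(k)$-sparse solution in time $f(k)p^{O(1)}$. Koch, Strassle and Tan [22] single out the factor $O(\log p)$ for its bearing on learning decision trees. For set cover every function $g$ has been excluded [11, 21], but the covers in those reductions overlap and do not give solutions of linear equations.

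### What this paper is about

Our contributions are as follows.

1. We exclude every function $g$, and indeed a power of $p$ at each fixed $k$. Under Gap-ETH, the running time bound has the optimal order in the exponent. As a function of $n$ the gap is the largest possible: it is hard to tell whether $y$ needs $k$ columns or a full basis of $n$ columns.

2. We determine the best approximation factor for (2) that is attainable without nearly exhaustive search. It is $1+\lambda/\eta$, and the Lasso attains it.

3. We derive both results from one theorem: it is hard to distinguish a sparse matrix in which $k$ columns sum to zero from a lossless expander.

Several ingredients are borrowed. Linear equations that enforce consistency of local assignments go back to [3]. Overlapping groups of constraints, and the analysis of their agreement through common neighbors, come from [15, 25]. Code symbols are distributed among groups in [21], and random deletion of assignments is used in [11] to destroy small bicliques. The main new ingredient is Theorem 3.1. It shows that a mild random deletion prevents cancellation among all lists of assignments up to polynomial size.

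#### Paper structure

Section 2 states and interprets the results. Section 3 constructs the matrices, and Section 4 connects them to the complexity hypotheses. Section 5 concludes. Appendix A derives the regression statements from the main theorem.

## 2 Main results and interpretations

We first fix the hypotheses. We then treat best subset selection and the trimmed Lasso, and end with the theorem that underlies both.

### 2.1 Setup

Algorithms may be randomized with bounded error, and $f$ denotes an arbitrary computable function. We use three standard hypotheses, each assumed for randomized algorithms and each paired with a running time.

| Hypothesis | Running time excluded |
|---|---|
| Cliques of size $k_0$ in graphs on $n_0$ vertices cannot be detected in time $f(k_0)n_0^{O(1)}$ (the randomized form of FPT $\ne$ W[1]). | (T1) $f(k)\,p^{O(1)}$ |
| ETH [20]: 3SAT requires exponential time. | (T2) $f(k)\,p^{k/(\log k)^C}$ |
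| Gap-ETH [14, 26]: for some $\varepsilon>0$, distinguishing satisfiable 3CNF formulas from those at most $(1-\varepsilon)$-satisfiable requires exponential time. | (T3) $f(k)\,p^{ck}$ |

We call a problem *hard for* (T1), (T2) or (T3) if the corresponding hypothesis excludes that running time. Here $C$ is an absolute constant, and $c>0$ may depend on the fixed constants of the problem but not on $k$. Running time bounds need only be met for large values of the parameter.

All our instances have bit length $p^{O(1)}$. Throughout,
$$K=\lfloor p^{1/k^5}\rfloor,$$
and we consider only instances with $K\ge k$.

### 2.2 Best subset selection

**Theorem 2.1.** *Given $k$ and integer data $X$ and $y\neq0$, it is hard for (T1), (T2) and (T3) to distinguish the following cases.*

- *Yes: $y=X\beta$ for some $\beta\in\{0,1\}^p$ with $\|\beta\|_0=k$.*
- *No: $\|y-X\beta\|_2^2\ge0.99\|y\|_2^2$ for every $\beta\in\mathbb R^p$ with $\|\beta\|_0\le K$.*

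*The same holds for instances with $n=K+1$ rows, if the second case is replaced by: every solution of $y=X\beta$ has at least $n$ nonzero entries.*

The theorem excludes algorithms that return $g(k)$ features, for any computable $g$. Indeed, if $g(k)>K$, then $p$ is bounded in terms of $k$, and exhaustive search takes time $f(k)$.

The last assertion is best possible, since Gaussian elimination solves any consistent system with at most $n$ nonzero entries.

### 2.3 The trimmed Lasso

**Theorem 2.2.** *Fix $\lambda>0$, $\eta\ge0$ and $\epsilon\in(0,1)$.*

*(a) If $\eta>0$, every minimizer $\hat\beta$ of the Lasso objective $\Phi_0$ satisfies $\Phi_k(\hat\beta)\le(1+\lambda/\eta)\min\Phi_k$.*

*(b) It is hard for (T2) and (T3) to distinguish*
$$\min_\beta\Phi_k(\beta)\le\eta k\qquad\text{from}\qquad\min_\beta\Phi_K(\beta)\ge(1-\epsilon)(\lambda+\eta)k.$$

Part (a) is elementary. By part (b), for no fixed $\rho<1+\lambda/\eta$ can an algorithm with these running times guarantee
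$$\Phi_K(\hat\beta)\le\rho\min_\beta\Phi_k(\beta).$$
When $\eta=0$, no finite $\rho$ is possible.

Because $\Phi_K\le\Phi_k$, the result also applies to certificates. In the worst case, no such algorithm produces a valid lower bound on $\min\Phi_k$ that is accurate to a factor $\rho$. This covers any branch and bound method, whatever relaxations and cuts it uses.

### 2.4 Sparse dependencies and other applications

Let $H\in\{0,\pm1\}^{n\times p}$ have exactly $k-1$ nonzero entries in each column. Given a set $U$ of columns, call a nonzero entry in one of them *shared* if another column of $U$ is nonzero in the same row.

**Theorem 2.3.** *Consider distinguishing the case in which some $k$ columns of $H$ sum to zero from one of the following alternatives.*

*(a) Every nonempty set of at most $2K$ columns has an unshared nonzero entry. This problem is hard for (T1), (T2) and (T3).*

*(b) Every set $U$ of at most $2K$ columns has at most $\alpha(k-1)|U|$ shared entries. For each fixed $\alpha\in(0,1)$, this problem is hard for (T2) and (T3).*

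The theorem also bears on codes and on the verification of assumptions for the Lasso. For a matrix $X$ with columns of unit norm, the compatibility constant at sparsity $K$ [10] is
$$\inf\left\{\frac{\sqrt{|S|}\,\|X\beta\|_2}{\|\beta_S\|_1}:\ |S|\le K,\ \beta\ne0,\ \|\beta_{S^c}\|_1\le3\|\beta_S\|_1\right\}.$$

**Corollary 2.4.**

*(a) Over any fixed field, it is hard for (T1), (T2) and (T3) to distinguish matrices with $k$ dependent columns from those in which any $2K$ columns are independent. The same holds for distinguishing linear systems with a $k$-sparse solution from those with no $K$-sparse solution.*

*(b) It is hard for (T2) and (T3) to distinguish designs with $k$ dependent columns from designs that, after normalization of the columns, have compatibility constant at least $0.99$ at sparsity $K$.*

## 3 Construction and structural properties

In this section we turn a system of $k$ tests into a matrix. Columns describe local assignments, and rows require these to be consistent, so that a solution gives $k$ columns with sum zero.

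The difficulty is that assignments for a single test can cancel each other. Flipping a few suitable bits in all possible ways, with alternating signs, gives a dependency of size at most $2^k$ that has nothing to do with a solution. Section 3.2 removes such dependencies. Section 3.3 shows that whatever remains reveals a partial solution.

### 3.1 Setup and overview

A *test system* consists of $N$ bits and $k$ predicates, called tests, each of which reads at most $v$ bits. It is *satisfiable* if one assignment passes all the tests.

We use parameters $\delta,\theta\in(0,1/2]$, with $1/\theta$ an integer, and $r=3s+1$. We require
$$s\ge C_0\,\delta^{-1}\log^2(2/\theta),\qquad k\ge\max\{16,\ r,\ 1/\theta\},\qquad v\ge2^kk^r, \tag{3}$$
where $C_0$ is a sufficiently large absolute constant. Since $v$ is only an upper bound, the last condition can be met by increasing it.

**Encoding.** Sort the bits into at most $2^k$ classes according to the set of tests that read them. Cut each class into *chunks* of $\ell=\lceil k^r/10\rceil$ bits, padding its last chunk if necessary.

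Encode each chunk by a binary code of length $k^r$ and distance at least $k^r/4$. Such a code exists by the Gilbert–Varshamov bound, and can be found in time depending only on $k$. Index its positions by words $w\in[k]^r$. The encoded string then has coordinates $(x,w)$, where $x$ is a chunk.

**Labels.** For $i\in[k]$, let
$$S_i=\{(x,w):\ \text{test $i$ reads $x$, or $i$ is a letter of $w$}\}.$$
A *label* for $i$ is an element of $\{0,1\}^{S_i}$. It is *valid* if it is a codeword on every chunk read by test $i$, and the decoded bits pass that test.

Let $L$ be the least multiple of $1/\theta$ that is at least $12(v+rN/k)$, and put $p=k2^L$. The set $S_i$ is the union of the following families:

- $\{(x,w):w\in[k]^r\}$, for each chunk $x$ read by test $i$;
- $\{(x,w):w_q=i\}$, for each chunk $x$ and each position $q\in[r]$.

The sum of their sizes is at most
$$k^r(v/\ell+2^k)+rk^{r-1}(N/\ell+2^k)\le L. \tag{4}$$
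In particular, $|S_i|\le L$.

By (3) we have $L\ge k^6$, so $K\ge k$ and $\log_2(2K)\le3L/k^5\le L/(4k^4)$. Since $\theta\ge1/k$, it follows that
$$(2K)^{k^3}\le2^{\theta L/4}. \tag{5}$$

### 3.2 Thinning the labels

Fix $i$. The *window* of a triple $\tau=(j_1,j_2,j_3)\in[k]^3$ is
$$S_i\cap S_{j_1}\cap S_{j_2}\cap S_{j_3}.$$
Two labels for $i$ *collide at $\tau$* if they agree on this window.

For a set $A$ of labels, let $\Pi_\tau$ be its partition into collision classes, and let $|\Pi_\tau|$ be the number of classes. With $\tau$ uniformly distributed, define
$$\operatorname{loss}(A)=\mathbb E_\tau\big(|A|-|\Pi_\tau|\big).$$
A class of size $q\ge2$ contributes $q-1\ge q/2$. Hence
$$\sum_{a\in A}\Pr_\tau(a\text{ collides with another member of }A)\le2\operatorname{loss}(A). \tag{6}$$

**Theorem 3.1.** *A randomized algorithm with running time $2^{O(L)}$ produces, with probability at least $1-10\cdot2^{-\theta L/4}$, a set $G_i\subseteq\{0,1\}^{S_i}$ of density at least $2^{-2\theta L}$ such that*
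$$\operatorname{loss}(A)\le\delta|A|\qquad\text{for all }A\subseteq G_i\text{ with }|A|\le2K. \tag{7}$$

In words, after thinning, a typical window tells apart most members of any list of at most $2K$ labels. The parameters $r$ and $k$ do not have to grow with the length of the list.

We need one lemma, whose proof is the familiar analysis of Borůvka's algorithm. The *join* of several partitions is their finest common coarsening. A partition *crosses* a set $B$ if one of its classes meets both $B$ and its complement.

**Lemma 3.2.** *Suppose that a random partition of a finite set $A$ crosses each nonempty set of size at most $m$ with probability at least $\phi$. In the join of $s$ independent copies, the expected number of classes of size at most $m$ is at most $|A|e^{-\phi s/2}$.*

*Proof.* Start from singletons and join the copies one at a time. Call a class small if it has at most $m$ elements. A crossed small class either becomes part of a large class, or merges with at least one other crossed small class. Thus the number of small classes falls by at least half the number that are crossed. Its expectation shrinks by a factor of at most $1-\phi/2$ at each step. ∎

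*Proof of Theorem 3.1.* Consider any family $(\Pi_\tau)_{\tau\in[k]^3}$ of partitions of a finite set. Let $\Pi^*$ be the join of $\Pi_{\tau_1},\dots,\Pi_{\tau_s}$ for independent uniform triples. For $\omega\in S_i$, let $\Pi(\omega)$ be the join of all $\Pi_\tau$ whose windows contain $\omega$.

If $\psi\ge0$ is a function of partitions that does not increase under coarsening, then
$$\sum_{\omega\in S_i}\psi(\Pi(\omega))\le L\,\mathbb E\,\psi(\Pi^*). \tag{8}$$
To see this, choose $\omega=(x,w)$ uniformly from one of the families counted in (4). At least $r-1=3s$ letters of $w$ are independent and uniform. They form $s$ independent triples, and $\omega$ lies in the window of each. Summing over the families gives (8).

When the $\Pi_\tau$ are the collision partitions of a set of labels, the bit at $\omega$ is constant on each class of $\Pi(\omega)$. We will use this fact together with (8) twice.

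Set
$$m=4/\theta,\qquad \gamma=\theta^2/16,\qquad \phi=\frac{\delta}{4\log_2m}.$$
For $C_0$ large enough, (3) gives
$$me^{-\phi s/2}\le\gamma,\qquad e^{-\delta s/4}\le\theta/4. \tag{9}$$
Call a set of labels *separated* if any two of them differ in more than $\gamma L$ coordinates.

**Step 1: small separated sets have small loss.** We show by induction that a nonempty separated set $A$ with $|A|\le m$ satisfies
$$\operatorname{loss}(A)\le\phi|A|\log_2|A|\le\delta|A|/4. \tag{10}$$
This is clear for a singleton, so let $|A|\ge2$.

Suppose that $\Pi_\tau$ crossed every nonempty proper subset of $A$ with probability at least $\phi$. Apply Lemma 3.2 with $|A|-1$ in place of $m$. By (9), it gives $\Pr(|\Pi^*|>1)\le\gamma$. By (8), all members of $A$ would then agree outside at most $\gamma L$ coordinates, contrary to separation.

We can therefore split $A$ into nonempty parts $B,B'$, with $|B|\le|B'|$, so that $B$ is crossed with probability less than $\phi$. At most $|B|$ classes can meet both parts. Hence
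$$\begin{aligned}
\operatorname{loss}(A)&\le\operatorname{loss}(B)+\operatorname{loss}(B')+\phi|B|\\
&\le\phi|B|\log_2(2|B|)+\phi|B'|\log_2|B'|\\
&\le\phi|A|\log_2|A|.
\end{aligned}$$

**Step 2: a large loss forces a rigid subset.** Call a family $(\Pi_\tau)$ of partitions of $q\geq1$ elements *rigid* if
$$\mathbb E|\Pi^*|\le\theta q/2.$$
We claim that a separated set with $\operatorname{loss}(A)>\delta|A|$ has a nonempty subset whose collision partitions are rigid.

Replace $A$ by a minimal subset satisfying this inequality. For $a\in A$, the probability that $a$ collides with another member of $A$ equals
$$\operatorname{loss}(A)-\operatorname{loss}(A\setminus\{a\}),$$
which exceeds $\delta$ by minimality.

Let $B\subseteq A$ be nonempty with $|B|\le m$. By (6) and (10), some $a\in B$ collides within $B$ with probability at most $\delta/2$. This element collides with a member of $A\setminus B$ with probability at least $\delta/2$, so $B$ is crossed with at least that probability.

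There are at most $|A|/m$ classes of size greater than $m$ in any partition. Lemma 3.2 and (9) now give
$$\mathbb E|\Pi^*|\le|A|/m+|A|e^{-\delta s/4}\le\theta|A|/2,$$
as claimed.

**Step 3: a random set has no short rigid list.** Form $R$ by keeping each label independently with probability $2^{-\theta L}$. Fix $1\le q\le2K$.

By (5), the number of families of $k^3$ partitions of $[q]$ is at most
$$q^{qk^3}\le2^{\theta Lq/4}.$$
By (8), the number of $q$-tuples of labels that have a given rigid family as their collision partitions is at most
$$\prod_{\omega\in S_i}2^{|\Pi(\omega)|}\le2^{\theta Lq/2}.$$
A tuple of distinct labels lies in $R$ with probability $2^{-\theta Lq}$. The probability that $R$ has a rigid subset of size at most $2K$ is therefore at most
$$\sum_{q\ge1}2^{-\theta Lq/4}\le2\cdot2^{-\theta L/4}.$$

**Step 4: enforcing separation.** If $|S_i|\le2\theta L$, a single label serves as $G_i$. Otherwise, obtain $G_i$ from $R$ by deleting every label within distance $\gamma L$ of another member of $R$. The set $G_i$ is separated, so Steps 2 and 3 give (7) outside the exceptional event above.

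It remains to bound the density. Put $\mu=\mathbb E|R|\ge2^{\theta L}$. By Chebyshev's inequality, $|R|\ge\mu/2$ except with probability at most $4\cdot2^{-\theta L}$.

The binary entropy of $\gamma$ is at most $2\sqrt\gamma=\theta/2$, so a Hamming ball of radius $\gamma L$ has at most $2^{\theta L/2}$ elements. The expected number of deletions is thus at most $\mu2^{-\theta L/2}$. By Markov's inequality, there are at most $\mu/4$ deletions except with probability at most $4\cdot2^{-\theta L/2}$.

The resulting density is at least $2^{-\theta L}/4\ge2^{-2\theta L}$. Adding the three failure probabilities completes the proof. ∎

### 3.3 The matrix

Fix sets $G_1,\dots,G_k$ as in Theorem 3.1. Translate each by an independent, uniformly random vector, with addition modulo 2. Translation preserves collisions, so (7) holds for every choice of these shifts.

The matrix $H$ has $k$ blocks of columns. Block $i$ has one column for each valid label in the translate of $G_i$. The rows are indexed by pairs
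$$(\{i,j\},\sigma),\qquad i\ne j,\quad \sigma\in\{0,1\}^{S_i\cap S_j}.$$
For each $j\ne i$, a column $a$ of block $i$ has one nonzero entry in row $(\{i,j\},a|_{S_i\cap S_j})$. This entry is $+1$ if $i<j$ and $-1$ otherwise.

Finally, we pad the matrix to exactly $p$ columns. Each padding column has $k-1$ ones in rows of its own. These columns never have shared entries, and we ignore them below.

Suppose that the test system is satisfiable. Encode a satisfying assignment and restrict it to each $S_i$. The resulting labels are valid, and their columns, if present, sum to zero. Over the random shifts, therefore,
$$\Pr(\text{some $k$ columns of $H$ sum to zero})\ge2^{-2\theta Lk}. \tag{11}$$

For the converse, say that two valid labels *conflict* if they decode to different values of a bit read by both of their tests.

**Lemma 3.3.** *Suppose that a nonempty set $U$ of at most $2K$ columns has at least $\kappa k|U|$ shared entries, where $0\le\kappa\le1$. Then there are sets $\Gamma_1,\dots,\Gamma_k\subseteq[k]$, and a valid label $a_j$ for each $j$ with $\Gamma_j\ne\emptyset$, such that*

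*(a) $\sum_j|\Gamma_j|\ge(\kappa^4-14\delta)k^2$;*

*(b) $|\Gamma_j\cap\Gamma_{j'}|\le2k/r$ whenever $a_j$ and $a_{j'}$ conflict.*

*Proof.* We may assume $\kappa^4>14\delta$, since otherwise empty sets suffice. Let $U_i$ be the part of $U$ in block $i$.

Form a graph on $U$ by joining two columns from different blocks if they are the only two columns of $U$ that are nonzero in some row. Each vertex has at most one neighbor in each block. Adjacent labels agree on all their common coordinates.

We first count edges. Consider a row met by $n_1$ columns of $U$ from one block and $n_2$ from the other, and define its excess as $(n_1-1)_++(n_2-1)_+$. Agreement on $S_i\cap S_j$ implies collision at every triple beginning with $j$. By (7), the total excess is therefore at most
$$k\sum_i\operatorname{loss}(U_i)\le\delta k|U|.$$
A row with shared entries either gives an edge or has positive excess. In the latter case, $n_1+n_2$ is at most three times the excess. The average degree is thus at least $(\kappa-3\delta)k$.

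Next we count walks, allowing repeated vertices. By Cauchy–Schwarz, there are at least $(\kappa-3\delta)^2k^2|U|$ walks $u_0,u_1,u_2$. Group them according to the vertex $u_2$ and the block of $u_0$. There are at most $k|U|$ groups. A second application of Cauchy–Schwarz gives at least
$$(\kappa-3\delta)^4k^3|U|\ge(\kappa^4-12\delta)k^3|U|$$
walks $u_0,u_1,u_2,u_3,u_4$ whose endpoints lie in the same block.

Such a walk is determined by $u_0$ and the triple $\tau$ of blocks of $u_1,u_2,u_3$. All five labels agree on the window of $\tau$. If $u_4\ne u_0$, then $u_0$ collides at $\tau$ with another member of $U$ in its block. By (6) and (7), this accounts for at most $2\delta k^3|U|$ walks. Hence at least $(\kappa^4-14\delta)k^3|U|$ of the walks are closed.

There are at most $k|U|$ directed edges, so some edge $(u_0,u_1)$ begins at least $(\kappa^4-14\delta)k^2$ closed walks. Let $a_j$ be the neighbor of $u_0$ in block $j$, and $a'_l$ the neighbor of $u_1$ in block $l$, when these exist. Define
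$$\Gamma_j=\{l:\ a_j\text{ and }a'_l\text{ exist and are adjacent}\}.$$
Then $\sum_j|\Gamma_j|$ counts these closed walks, which proves (a).

For (b), suppose that $a_j$ and $a_{j'}$ conflict. On some chunk $x$ read by both tests they are distinct codewords, so they differ at $(x,w)$ for at least a quarter of the words $w$. If $w$ has a letter $l\in\Gamma_j\cap\Gamma_{j'}$, both labels agree with $a'_l$ at $(x,w)$. Therefore
$$\left(1-\frac{|\Gamma_j\cap\Gamma_{j'}|}{k}\right)^r\ge\frac14,$$
and $|\Gamma_j\cap\Gamma_{j'}|\le k\ln4/r\le2k/r$. ∎

## 4 Connection to the complexity hypotheses

We now prove Theorem 2.3. We describe the reduction once, then apply it to cliques and to constraint satisfaction.

### 4.1 The reduction

Suppose that we have an algorithm for one of the problems in Theorem 2.3. Given a test system, proceed as follows.

1. Generate $G_1,\dots,G_k$ once. Since $\theta L\ge k^5$, all of them satisfy Theorem 3.1 with probability at least $0.99$.
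2. Generate $10\cdot2^{2\theta Lk}$ matrices from these sets, using independent shifts.
3. Run the algorithm on each matrix, and accept if any answer is yes. Use majority votes so that the total error probability, over the matrices that satisfy the promise, is at most $0.01$.

Assume that the first step succeeds. If the system is satisfiable, (11) shows that some matrix is a yes instance with probability at least $1-e^{-10}$. In each application below, we show that a no instance of the source problem makes *every* matrix a no instance. The procedure then decides the source problem with bounded error.

Recall that $\theta k\ge1$. If the algorithm takes time $f(k)p^{O(\theta k)}$, the procedure takes time
$$f'(k)\,2^{O(\theta Lk)} \tag{12}$$
for a computable $f'$, up to a polynomial factor in the size of the source instance.

### 4.2 Cliques

*Proof of Theorem 2.3(a) for (T1).* Consider a graph on $n_0$ vertices and a clique size $k_0$. We may assume that $k_0$ is large. Represent each of $k_0$ vertices by $h=\lceil\log_2n_0\rceil$ bits. There are $M=\binom{k_0}2$ constraints, each stating that two of the represented vertices are adjacent.

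Take $M^2$ copies of each constraint as tests, and set
$$k=M^3,\qquad\theta=1/k,\qquad\delta=1/(100M).$$
We can satisfy (3) with $r=O(M\log^2M)$ and $v=\max\{2h,2^kk^r\}$. As $N=k_0h$, we have $rN/k\le h$ and $L=O(v)$. Since $\theta k=1$, the time (12) is $f''(k_0)n_0^{O(1)}$.

Suppose that a nonempty set of at most $2K$ columns has all its nonzero entries shared. We show that the graph has a clique. Lemma 3.3 with $\kappa=1-1/k$ gives
$$\sum_j(k-|\Gamma_j|)\le(4/k+14\delta)k^2.$$
The number of tests with $|\Gamma_j|<3k/4$ is therefore at most $16+56\delta k<M^2$. Each constraint thus has a copy $j$ with $|\Gamma_j|\ge3k/4$.

Any two of these sets intersect in at least $k/2>2k/r$ elements. By Lemma 3.3(b), the corresponding labels do not conflict. Together they satisfy all $M$ constraints and describe a clique. ∎

### 4.3 Constraint satisfaction

A *gap instance* with constants $D$ and $\varepsilon$ has $M$ constraints on variables with values in $\{0,1\}^h$. Each constraint involves at most three variables, and each variable occurs in at least one and at most $D$ constraints. We are promised that either all constraints can be satisfied, or every assignment violates at least $\varepsilon M$ of them.

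We use the following known result.

**Theorem 4.1.** *For suitable positive constants $D,\varepsilon,c_0,\zeta$, the following hold.*

*(i) Under Gap-ETH, gap instances with $h=1$ cannot be decided in time $O(2^{c_0M})$.*

*(ii) Under ETH, gap instances cannot be decided in time $f(M)\,2^{hM/(\log M)^\zeta}$.*

Part (i) is the usual bounded-occurrence form of Gap-ETH [14, 26]. Part (ii) is the theorem of Bafna, Karthik and Minzer [4], who prove it for constraints on two variables, with a number of constraints linear in the number of variables. The bound $D$ follows from the standard expander replacement [13], which changes $M$ and $\varepsilon$ by constant factors independent of the alphabet. The proof in [4] is a reduction from 3SAT, so it applies to randomized algorithms under randomized ETH.

*Proof of Theorem 2.3 for (T2) and (T3).* Alternative (b) implies alternative (a), so it suffices to treat (b). Set
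$$\kappa=\alpha/2,\qquad\xi=\kappa^4/2,\qquad\delta=\xi/14.$$
Choose an integer $t$ with $2(1-\xi/2)^t<\varepsilon/2$. Given $\theta$, take the least $r=3s+1$ that satisfies the first condition of (3) and
$$\frac{6(Dt)^2}{\xi r}<\frac\varepsilon2. \tag{13}$$
Then $r=O(\log^2(2/\theta))$. Here and below, constants may depend on $\alpha$, $D$ and $\varepsilon$. We will choose $\theta$ and $k$ at the end, subject to (3) and $k^t\le M$.

**The tests.** Assign a word of $[k]^t$ to each constraint, using each word at most $2M/k^t$ times. Test $i$ is the conjunction of the constraints whose words contain $i$. It reads at most $6tMh/k$ bits, and $N\le3Mh$. Taking $v=\max\{\lceil6tMh/k\rceil,2^kk^r\}$, the time (12) becomes
$$f''(k)\,2^{O(\theta rMh)}. \tag{14}$$
A satisfiable gap instance gives a satisfiable test system.

**The no case.** Suppose that some set $U$ of at most $2K$ columns has more than $\alpha(k-1)|U|\ge\kappa k|U|$ shared entries. We construct an assignment that violates fewer than $\varepsilon M$ constraints.

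Lemma 3.3 gives $\sum_j|\Gamma_j|\ge\xi k^2$. Choose $l\in[k]$ uniformly, and let
$$J=\{j:l\in\Gamma_j\}.$$
Then $\mathbb E|J|\ge\xi k$, so $|J|\ge\xi k/2$ with probability at least $\xi/2$.

Call a variable *disputed* if it is read by two tests $j,j'\in J$ whose labels give it different values. At most $Dt$ tests read any variable. By Lemma 3.3(b), a conflicting pair lies in $J$ with probability at most $2/r$. Each variable is therefore disputed with probability at most $(Dt)^2/r$.

The expected number of constraints containing a disputed variable is at most $3M(Dt)^2/r$. Consequently, we can fix $l$ so that $|J|\ge\xi k/2$ and the number of such constraints is at most
$$\frac{6M(Dt)^2}{\xi r}<\frac{\varepsilon M}2.$$
For this $J$, the number of constraints that belong to no test in $J$ is at most $2M(1-\xi/2)^t<\varepsilon M/2$.

Give each undisputed variable read by a test in $J$ its common value, and assign the other variables arbitrarily. Every constraint outside the two exceptional sets is satisfied, because the labels are valid. Fewer than $\varepsilon M$ constraints are violated, as required.

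**The running times.** For (T3), note that $\theta r\to0$ as $\theta\to0$. Choose a constant $\theta$ so that the exponent in (14), with $h=1$, is at most $c_0M/2$. Put $c=\theta$, fix any sufficiently large $k$, and let $M\to\infty$. An algorithm with running time $f(k)p^{ck}$ would contradict Theorem 4.1(i).

For (T2), put
$$C=\zeta+1,\qquad k=\lfloor M^{1/t}\rfloor,\qquad\theta=1/\lceil(\log k)^C\rceil.$$
Then $r=O((\log\log M)^2)$, the conditions (3) hold for large $M$, and $\theta r=o((\log M)^{-\zeta})$. By (14), an algorithm with running time $f(k)p^{k/(\log k)^C}$ would contradict Theorem 4.1(ii). ∎

## 5 Conclusions

Exact control of sparsity is not what makes subset selection expensive. Under Gap-ETH, the worst-case cost remains $p^{\Omega(k)}$ when the fitted model may have polynomial size and need explain only one percent of the response. Along the whole range of trimmed Lasso problems, improving on the guarantee of the ordinary Lasso has a cost of the same form.

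These are worst-case results, and the instances have $p$ very large relative to $k$. They are consistent with the good behavior of heuristics on favorable designs, although Corollary 2.4 shows that such designs can themselves be hard to recognize. Three questions remain open: whether $K$ can be $p^{\epsilon}$ with $\epsilon$ independent of $k$, whether ETH alone gives an exponent linear in $k$, and whether the thinning in Theorem 3.1 can be made deterministic.

## Appendix A Additional proofs

*Proof of Theorem 2.1.* Given $H$ from Theorem 2.3(a), set
$$X=\begin{pmatrix}10\cdot2^KH\\ \mathbf 1'\end{pmatrix},\qquad y=\begin{pmatrix}0\\k\end{pmatrix}.$$
If $k$ columns of $H$ sum to zero, their indicator vector solves $y=X\beta$.

In the other case, let $\|\beta\|_0\le K$. Order its support by repeatedly removing a column that has an unshared entry among those remaining. The $q$th column then has a row in which it is nonzero and all later columns vanish. In this order,
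$$|\beta_q|\le\|H\beta\|_\infty+\sum_{q'<q}|\beta_{q'}|,$$
so $\|\beta\|_1\le2^K\|H\beta\|_\infty$. With $\sigma=\mathbf 1'\beta$, we obtain
$$\|y-X\beta\|_2^2\ge100\sigma^2+(k-\sigma)^2\ge\frac{100}{101}k^2\ge0.99\|y\|_2^2.$$

For the last assertion, replace $(X,y)$ by $(ZX,Zy)$, where $Z$ has $K+1$ rows and independent entries uniform in $\{1,\dots,2^{2p}\}$. Exact solutions are preserved.

In the no case, $[X_U,y]$ has rank $K+1$ for every set $U$ of $K$ columns. Thus $\det(Z[X_U,y])$ is a nonzero polynomial of degree $K+1$ in the entries of $Z$. By the Schwartz–Zippel lemma and a union bound, all these determinants are nonzero except with probability at most $(K+1)2^{-p}$. In that event, $Zy$ is not in the span of any $K$ columns of $ZX$. ∎

The next lemma is a form of the inequality for lossless expanders due to Berinde, Gilbert, Indyk, Karloff and Strauss [5]. We include its proof.

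**Lemma A.1.** *Suppose that $H$ satisfies alternative (b) of Theorem 2.3, and put $d=k-1$. For every $\beta\in\mathbb R^p$ and every $S$ with $1\le|S|\le K$,*
$$\|\beta_S\|_1\le\sqrt{|S|/d}\;\|H\beta\|_2+6\alpha\|\beta\|_1. \tag{15}$$

*Proof.* Order the columns by decreasing $|\beta_j|$. It suffices to treat the case in which $S$ consists of the first $|S|$ columns. Let $\mathcal R$ be the set of rows that these columns meet. In each row of $\mathcal R$, call the first nonzero entry *leading* and the remaining nonzero entries *trailing*.

For $q\le|S|$, the first $q$ columns contain at most $\alpha dq$ trailing entries, since these entries are shared within those columns. Divide the columns after $S$ into consecutive batches of size $|S|$, the last possibly smaller. Applying the hypothesis to the union of $S$ and one batch shows that the batch has at most $2\alpha d|S|$ nonzero entries in $\mathcal R$. For every $q$, the first $q$ columns thus contain at most $3\alpha dq$ trailing entries.

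Give each nonzero entry of column $j$ the weight $|\beta_j|$. Summation by parts bounds the total trailing weight by $3\alpha d\|\beta\|_1$. The leading weight is at least $d\|\beta_S\|_1$ minus the trailing weight. By the triangle inequality in each row,
$$\|(H\beta)_{\mathcal R}\|_1\ge d\|\beta_S\|_1-6\alpha d\|\beta\|_1.$$
Since $|\mathcal R|\le d|S|$, Cauchy–Schwarz gives (15). ∎

*Proof of Theorem 2.2.* Part (a) follows from the pointwise inequalities $\Phi_k\le\Phi_0\le(1+\lambda/\eta)\Phi_k$.

For (b), take $H$ from Theorem 2.3(b) with $\alpha=\epsilon/8$. Choose an integer $Q\ge\sqrt{2(\lambda+\eta)}/\alpha$, and set
$$X=Q\begin{pmatrix}KH\\ \mathbf 1'\end{pmatrix},\qquad y=Q\begin{pmatrix}0\\k\end{pmatrix}.$$
If $k$ columns of $H$ sum to zero, their indicator vector has $\Phi_k=\eta k$.

In the other case, it suffices to consider $\beta$ with $\Phi_K(\beta)\le(\lambda+\eta)k$. Such a vector has $\|y-X\beta\|_2\le Q\alpha k$. Hence
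$$K\|H\beta\|_2\le\alpha k,\qquad\|\beta\|_1\ge(1-\alpha)k.$$
Applying (15) to its $K$ largest coordinates gives
$$T_K(\beta)\ge(1-6\alpha)\|\beta\|_1-\alpha k\ge(1-8\alpha)k.$$
Therefore $\Phi_K(\beta)\ge(1-\epsilon)(\lambda+\eta)k$. ∎

*Proof of Corollary 2.4.* Over any field, the support of a linear dependency has no unshared entry. Theorem 2.3(a) therefore gives the first statement of (a).

For the second, take each column of $H$ in turn as the right-hand side, and replace that column by zero in the matrix. In the yes case, one of these $p$ systems has a $(k-1)$-sparse solution. In the no case, none has a $K$-sparse solution.

For (b), use Theorem 2.3(b) with $\alpha=1/2400$. The matrix $H/\sqrt{k-1}$ has columns of unit norm. If $\|\beta_{S^c}\|_1\le3\|\beta_S\|_1$, then $\|\beta\|_1\le4\|\beta_S\|_1$. In the no case, (15) shows that the compatibility constant is at least $1-24\alpha=0.99$. ∎
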